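\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,total={7in,9in}]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{No Restart Scheme Can Accelerate an Unstable Inertial Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the effect of restarts on inertial gradient methods with bounded nonnegative coefficients. Suppose that, without restarts, the distance to the solution can grow exponentially on smooth strongly convex functions. We prove that, for each large condition number $\kappa$, there is a single function on which every restart schedule is as slow as gradient descent. This covers adaptive and randomized rules, and schedules chosen with full knowledge of the function. Conversely, a uniformly stable method with enough inertia can always be accelerated by restarts. For the explicit discretization of the system with Hessian-driven damping and three constant coefficients, the best worst-case exponent, over all step sizes, frictions and restart rules, is of order $1/\big(\sqrt\kappa+(\frac12-r)_+^2\kappa\big)$, up to a logarithm. Here $r\in[0,1]$ is the normalized Hessian coefficient.

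\medskip
\noindent\textbf{Keywords:} Convex optimization; inertial methods; restart; lower bounds.

\medskip
\noindent\textbf{MSC2020:} 90C25 $\cdot$ 90C60 $\cdot$ 65K10 (primary). 37N40 (secondary).
\end{abstract}

\section{Introduction}

Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and write $\kappa=L/\mu$. Gradient descent needs on the order of $\kappa$ iterations to halve the error. The inertial methods of Polyak \cite{Pol} and Nesterov \cite{Nes} aim to reduce this to $\sqrt\kappa$. A continuous-time model for both is the system with Hessian-driven damping \cite{AABR,ACFR}
\begin{equation}\tag{WIN}\label{WIN}
\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\gamma\nabla f(x(t))=0.
\end{equation}
Explicit finite differences with time step $h$ give
\begin{equation}\tag{IGA}\label{IGA}
x_{k+1}=x_k+\theta\Big(x_k-x_{k-1}-rs\big(\nabla f(x_k)-\nabla f(x_{k-1})\big)\Big)-s\nabla f(x_k),
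\end{equation}
where $\theta=1-\alpha h$, $s=\gamma h^2$ and $r=\beta/(\theta\gamma h)$. For $r=0$, this is the Heavy Ball method. For $r=1$, it generates the extrapolated points of Nesterov's method.

Guo, Maul\'en and Peypouquet \cite{GMP} proved that \eqref{WIN} converges linearly if its velocity is set to zero whenever the speed stops increasing. Their purpose was to lay the ground for accelerating inertial algorithms by restarts, with or without Hessian-driven damping. We ask for which algorithms this is possible at all, by any restart rule.

\subsubsection*{A motivating example}

Take $r=0$, $\theta=1$ and $s=1/L$. On a quadratic function, a run of $N\ll\sqrt\kappa$ steps from rest contracts the flattest direction by a factor of about $1-N^2/(2\kappa)$. Acceleration therefore requires long runs. On other functions, the Heavy Ball method can fail to converge \cite{LRP,GTD}. However, these examples rely on a resonance between the iterates and the function, which a restart interrupts. One may thus hope that well chosen, or merely random, restart times avoid the resonances while allowing long runs. We will see that they do not.

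\subsubsection*{Restarts and lower bounds}

The classical theory of restarts \cite{NN,RA} begins with a method that already has an accelerated sublinear rate, and makes that rate linear. Adaptive rules monitor the function values, the gradient \cite{OC} or the speed \cite{SBC,MP,GMP}, and can also be learned \cite{FXW}.

Without restarts, Goujaud, Taylor and Dieuleveut \cite{GTD} proved that no constant tuning accelerates the Heavy Ball method, and Hernanz \cite{Her} found its optimal rate constant. The closest work to ours is that of Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT2}, who showed that a stationary method must extrapolate the gradient by at least half a step, asymptotically, in order to accelerate. In \eqref{IGA}, this is the value $r=\frac12$. Ma and Zhang \cite{MZ} gave a lower bound for Heavy Ball parameters that vary in time but are fixed in advance.

In these lower bounds, the hard function is chosen after the parameters, so they say nothing about a rule that reacts to the function. The distinction matters: for gradient descent, adaptive and randomized step sizes beat all deterministic predetermined ones \cite{Silver}.

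\subsubsection*{Contribution of this paper}

Our main result reverses the order of these choices. For any exponentially unstable inertial method, we construct one function that defeats all restart schedules at all times. The method need not be stationary or have finite memory. We also prove a converse in the spirit of the Lax equivalence theorem: uniform stability alone implies a convergence rate, which restarts turn into acceleration. For \eqref{IGA}, it follows that restarts cannot replace Hessian-driven damping, nor lower the amount of it that is needed.

Section \ref{sec:main} describes the methods and states the results. Section \ref{sec:construction} contains the construction of the hard function, and Section \ref{sec:three} deals with \eqref{IGA}.

\section{Restart Schemes and Stability}\label{sec:main}

For $0\le\mu\le L$, let $\F_{\mu,L}$ be the class of differentiable functions on a real Hilbert space that attain their minimum $f^*$ and satisfy
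\begin{equation}\label{class}
\frac\mu2\|v\|^2\le f(x+v)-f(x)-\inner{\nabla f(x)}{v}\le\frac L2\|v\|^2\qquad\text{for all }x,v.
\end{equation}
An \emph{inertial method} with step size $s>0$ is an iteration
\begin{equation}\label{method}
x_{k+1}=x_k-s\sum_{i=0}^ka_{k,i}\nabla f(x_i),\qquad 0\le a_{k,i}\le A,\quad a_{k,k}\ge1,
\end{equation}
whose coefficients do not depend on $f$. This includes \eqref{IGA} with $x_{-1}=x_0$ and $r\in[0,1]$, even if $\theta$ is replaced by a sequence $\theta_k\in[0,1]$. Indeed, with the convention $\theta_0=0$, we have
\[
a_{k,k}=1+r\theta_k,\qquad a_{k+1,k}=\theta_{k+1}(a_{k,k}-r),\qquad a_{k+1,i}=\theta_{k+1}a_{k,i}\quad(i<k).
\]
In this case we can take $A=2$, and
\begin{equation}\label{rowsum}
\sum_ia_{k+1,i}=1+\theta_{k+1}\sum_ia_{k,i}.
\end{equation}

A \emph{schedule} is a set of nonnegative integers that contains $0$. Let $\underline k$ be its largest element not exceeding $k$. The \emph{restarted iterates} from $x_0=z$ are
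\begin{equation}\label{restarted}
x_{k+1}=x_k-s\sum_{i=\underline k}^k\bar a_{k,i}\nabla f(x_i),\qquad \bar a_{k,i}=a_{k-\underline k,\,i-\underline k}.
\end{equation}
Thus the method begins anew at each time in the schedule.

We measure the stability of the method \emph{without} restarts by
\[
\Gamma_N(\mu,L)=\sup\ \max_{k\le N}\frac{\|x_k-x^*\|}{\|x_0-x^*\|}.
\]
Here $(x_k)$ is given by \eqref{method}. The supremum is over all $f\in\F_{\mu,L}$ on finite-dimensional spaces, all minimizers $x^*$ and all $x_0\ne x^*$.

\begin{theorem}\label{main}
Let $0<\mu_0\le L_0<L$, and consider an inertial method such that
\[
\liminf_{N\to\infty}\Gamma_N(\mu_0,L_0)^{1/N}>1.
\]
There are $c,C>0$ with the following property. For each $\mu\in(0,L/4]$, there exist $f\in\F_{\mu,L}$ on $\ell^2$, with minimizer $x^*$, and $z\ne x^*$, such that the restarted iterates satisfy
\[
\|x_k-x^*\|\ge c\,e^{-Ck/\kappa}\,\|z-x^*\|
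\]
for every schedule and every $k\ge0$.
\end{theorem}

Every restart rule produces some schedule, whatever information or randomness it uses, so the theorem applies to all of them. It also applies to rules that discard steps and restart from an earlier iterate. After $k$ steps, such a rule is at a point that some schedule reaches in at most $k$ steps.

The theorem follows from a quantitative statement, proved in Section \ref{sec:construction}.

\begin{proposition}\label{quant}
There are $p,c,C>0$, depending only on $A$, such that the following holds. Let $s=1$, let $W\ge3$ be an integer with $2W^{-2}\le L$, and assume that
\begin{equation}\label{hyp}
\Gamma_N(W^{-2},L-W^{-2})\ge W^{pN/W}\qquad\text{for all }N\ge W.
\end{equation}
For each $\mu\in(0,L/4]$, there exist $f\in\F_{\mu,L}$ on $\ell^2$, minimized at $0$, and $z\neq0$, such that $\|x_k\|\ge ce^{-CW\mu k}\|z\|$ for every schedule and every $k$.
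\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Replacing $f$ by $sf$, we may assume that $s=1$. There is $\sigma>0$ such that $\Gamma_N(\mu_0,L_0)\ge e^{\sigma N}$ for all large $N$. For large $W$, we have $W^{-2}\le\min\{\mu_0,L-L_0\}$ and $p\log W\le\sigma W$. Hence \eqref{hyp} holds for some $W$ that does not depend on $\mu$.
\end{proof}

For the converse, let $\tau_N=s\sum_{k<N}\sum_{i\le k}a_{k,i}$. This is the distance covered in $N$ steps on a linear function of slope one. It has order $N^2$ for Nesterov's method and for the frictionless Heavy Ball method.

\begin{theorem}\label{converse}
Let $0<L<L_0$ and $N\ge1$. For every $f\in\F_{0,L}$, the iterates \eqref{method} satisfy
\[
\min_{k\le N}f(x_k)-f^*\le\frac{L_0\tau_N+1}{(L_0-L)\tau_N^2}\,\Gamma_N(0,L_0)^2\operatorname{dist}(x_0,\operatorname{argmin}f)^2 .
\]
\end{theorem}

\begin{proof}
We use the interpolation theorem of \cite{THG}: finitely many triples $(X_i,G_i,F_i)$ are the points, gradients and values of a convex function with $L_0$-Lipschitz gradient if and only if
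\begin{equation}\label{interp}
F_i\ge F_k+\inner{G_k}{X_i-X_k}+\frac1{2L_0}\|G_i-G_k\|^2\qquad\text{for all }i,k.
\end{equation}
Let $x^*$ be the minimizer closest to $x_0$; we may assume $x^*\neq x_0$. Write $g_k=\nabla f(x_k)$, and define $\eta\ge0$ by
\[
\eta^2(\tau_N+1/L_0)=(1-L/L_0)\min_{k\le N}\big(f(x_k)-f^*\big).
\]
Add one coordinate and, for $k\le N$, set
\[
X_k=(x_k,\eta\tau_k),\qquad G_k=(g_k,-\eta),\qquad F_k=f(x_k)-\eta^2\tau_k .
\]
Also set $X_*=(x^*,0)$, $G_*=0$ and $F_*=f^*+\eta^2/(2L_0)$.

Between two iterates, \eqref{interp} holds because the data come from the function $f(x)-\eta y$. For the pair $(*,k)$, it reduces to the same inequality for $f$. For the pair $(i,*)$, it reads
\[
f(x_i)-f^*-\|g_i\|^2/(2L_0)\ge\eta^2(\tau_i+1/L_0),
\]
which follows from $\|g_i\|^2\le2L(f(x_i)-f^*)$. So some function in $\F_{0,L_0}$, minimized at $X_*$, interpolates the data on their finite-dimensional span. On that function, the method generates $X_0,\dots,X_N$. Therefore $\eta\tau_N\le\Gamma_N(0,L_0)\|x_0-x^*\|$, which is the claim.
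\end{proof}

Suppose that $f\in\F_{0,L}$ satisfies the Polyak-\L ojasiewicz inequality
\begin{equation}\label{PL}
2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2\qquad\text{for all }x.
\end{equation}
By \cite{BNPS}, it then satisfies
\begin{equation}\label{QG}
\mu\operatorname{dist}(x,\operatorname{argmin}f)^2\le2(f(x)-f^*)\qquad\text{for all }x.
\end{equation}
If $\sup_N\Gamma_N(0,L_0)<\infty$ and $\inf_N\tau_N/N^2>0$, Theorem \ref{converse} shows that one of the first $O(\sqrt\kappa)$ iterates halves the gap. Restarting there each time gives the accelerated rate. Methods for which $\Gamma_N$ is unbounded but subexponential are not classified here.

For \eqref{IGA}, the picture is complete up to a logarithm.

\begin{theorem}\label{three}
Let $r\in[0,1]$, $\delta=\max\{\frac12-r,0\}$ and $\kappa\ge4$.
\begin{enumerate}
\item[(i)] If $r<\frac12$ and $\theta_k\to1$, the conclusion of Theorem \ref{main} holds for \eqref{IGA}, for all $s,L>0$.
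\item[(ii)] For every $s>0$ and every constant $\theta\in[0,1]$, there exist $f\in\F_{\mu,L}$ and $z\ne x^*$ such that, for every schedule and every $k$,
\[
\|x_k-x^*\|\ge c\exp\left(-\frac{Ck}{\sqrt\kappa+\delta^2\kappa/\log\kappa}\right)\|z-x^*\|.
\]
\item[(iii)] Let $s=1/(8L)$ and $\theta=1-\max\{\delta^2,1/(4\sqrt\kappa)\}$. For every $f\in\F_{0,L}$ satisfying \eqref{PL}, the iterates without restarts satisfy
\[
f(x_k)-f^*\le C\exp\left(-\frac{ck}{\sqrt\kappa+\delta^2\kappa}\right)\big(f(x_0)-f^*\big).
\]
\end{enumerate}
In (ii) and (iii), the constants $c,C>0$ are absolute.
\end{theorem}

Once the step size and the friction are tuned, restarts can therefore improve the worst-case exponent by a factor of at most $O(\log\kappa)$. Part (iii) is a Lyapunov estimate of a familiar kind (compare \cite{PT2,Her}), included to show that (ii) is nearly sharp.

\section{Evolution of the iterates across restarts}\label{sec:construction}

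In this section $s=1$, and $c,C$ denote positive constants that depend only on $A$ and may change from line to line. Given a schedule and a horizon $K\ge1$, the restart times cut $\{0,\dots,K-1\}$ into intervals, which we call \emph{runs}.

If most runs are short, a quadratic function is already hard. Long runs, on the other hand, amplify small displacements exponentially. We will build a forest of blocks of variables, in which each block can pass a displacement to its children. Whatever the schedule, along some branch the displacement reaches a fresh unstable block exactly when each long run begins.

\subsection{Preliminary estimates}

Define polynomials $P_k$ by
\begin{equation}\label{signal}
P_{k+1}(\zeta)=P_k(\zeta)+\sum_{i=\underline k}^k\bar a_{k,i}\big(u_i-\zeta P_i(\zeta)\big).
\end{equation}
They describe a coordinate with curvature $\zeta$ under a force $u$. We call $(P_k)$ a \emph{signal born at time $j$} in two cases:
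\begin{itemize}
\item $j=-1$, $P_0=1$ and $u\equiv0$;
\item $j\ge0$, $P_0=0$, $u_i=0$ for $i<j$, $u_j=1$, and $u_i\in[0,1]$ for $i>j$.
\end{itemize}
Write $Q_k(t)=P_k(-t)$ and $\varphi(t)=\min\{t,\sqrt t\}$.

\begin{lemma}\label{response}
For a signal born at time $j$ and $t>0$, the following hold.
\begin{enumerate}
\item[(i)] $|P_k(\zeta)|\le Q_k(t)$ for all complex $\zeta$ with $|\zeta|\le t$.
\item[(ii)] $Q_k=0$ for $k\le j$. For $k>j$, we have $Q_k(t)\ge1$ and $Q_{k+1}(t)-Q_k(t)\ge t$.
\item[(iii)] Let $j<T\le K$, and let $N_1,N_2,\dots$ be the lengths of the runs that meet $\{j,\dots,T-1\}$. Then $Q_T(t)\le\exp\big(\sum_i\varphi(AtN_i^2)\big)$ if $j=-1$. If $j\ge0$, the same holds with an extra factor $1/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{signal}, $Q_k$ has nonnegative coefficients, and $Q_{k+1}(t)-Q_k(t)\ge u_k+tQ_k(t)$. This gives (i) and (ii).

For (iii), let $S_k=Q_k(t)$ if $j=-1$, and $S_k=Q_k(t)+1/t$ otherwise. This sequence is nondecreasing. Within a run, let $k_0=\max\{\underline k,j\}$. Then
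\[
S_{k+1}\le S_k+At\sum_{i=k_0}^kS_i .
\]
After $N$ steps in this run, we get $S_{k_0+N}\le S_{k_0}\prod_{d=1}^N(1+Atd)\le S_{k_0}e^{AtN^2}$. With $y=\sqrt{At}$, induction also gives $S_{k_0+N}\le S_{k_0}e^{yN}$, because $1+y^2/(1-e^{-y})\le e^y$. It remains to multiply these bounds over the runs.
\end{proof}

By (ii), a coordinate with negative curvature never returns to an earlier position, so it can serve as a clock. The next lemma allows us to imitate it using positive curvatures.

\begin{lemma}\label{extra}
Let $M\ge1$, $\zeta_0\in\{0,-1\}$ and $\xi_m=2+m/M$ for $m=0,\dots,M$. There is a nonzero $\omega\in\R^{M+1}$, with $\sum_m|\omega_m|\le22^M$, such that every polynomial $P$ satisfies
\[
\Big|P(\zeta_0)-\sum_m\omega_mP(\xi_m)\Big|\le\frac{e^{-M}}{10}\max_{|\zeta|\le200}|P(\zeta)|.
\]
\end{lemma}

\begin{proof}
Take the Lagrange weights, which make the left-hand side vanish for degrees up to $M$. They satisfy $|\omega_m|\le(4M)^M/(m!(M-m)!)$, so $\sum|\omega_m|\le(8e)^M\le22^M$. Normalize the maximum to $1$. By Cauchy's estimates, the terms of $P$ of degree above $M$ contribute at most $66^{-M}/65$ on $|\zeta|\le3$. The error is thus at most $(1+22^M)66^{-M}/65\le e^{-M}/10$.
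\end{proof}

\begin{corollary}\label{quadratic}
There are a quadratic $f_0\in\F_{2\mu,3\mu}$ on $\ell^2$, minimized at $0$, and an initial point of norm at most $1$, such that
\[
\|x_K\|\ge\tfrac1{70}\,Q_K(200\mu)^{-5}
\]
for every schedule and every $K$, where the signal is born at time $-1$. In particular, if $N_i$ are the lengths of the runs,
\begin{equation}\label{quadbound}
\|x_K\|\ge\tfrac1{70}\exp\Big(-C\min\Big\{\mu\sum_iN_i^2,\ K\sqrt\mu\Big\}\Big).
\end{equation}
\end{corollary}

\begin{proof}
For each $M\ge1$, take $M+1$ coordinates with curvatures $\mu\xi_m$ and initial values $e^{-M}$. At time $K$, they equal $e^{-M}P_K(\mu\xi_m)$. Choose $M=\lfloor\log Q_K(200\mu)\rfloor+1$. Since $P_K(0)=1$, Lemma \ref{extra} gives $\sum_m\omega_mP_K(\mu\xi_m)\ge0.9$. Hence $\|x_K\|\ge0.9(22e)^{-M}$, and the first bound follows because $22e<60<e^5$. Lemma \ref{response}(iii) gives the second.
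\end{proof}

\subsection{Construction of the objective function}\label{sec:forest}

Assume \eqref{hyp}, with $p\ge12$ to be fixed later, and put $\nu=W^{-2}$. If $\mu>\nu/2$, then $\sqrt\mu\le2W\mu$, and Proposition \ref{quant} follows from \eqref{quadbound}. From now on, $\mu\le\nu/2$.

Write $\Lambda_N=W^{N/W}$. Since $W\ge3$, we have
\begin{equation}\label{Lambda}
\log\Lambda_N\ge\log N\qquad\text{and}\qquad\log\Lambda_N\ge N/W\ge N\sqrt\mu\qquad\text{for }N\ge W.
\end{equation}
The function is made of three kinds of terms.

\paragraph{Amplifiers.}
Let $N\ge3W$. By \eqref{hyp}, there is $F_N\in\F_{\nu,L-\nu}$, with minimum $F_N(0)=0$, that has a trajectory $(w_k^N)$ of \eqref{method} satisfying $\|w_0^N\|=1$ and $\max_{k\le N-2}\|w_k^N\|\ge\frac12\Lambda_N^{2p/3}$. Consider the largest increment of the running maximum of the norms. It occurs at an index $j_N\in\{1,\dots,N-2\}$, and
\begin{equation}\label{gain}
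\Delta_N:=\|w_{j_N}^N\|-\max_{i<j_N}\|w_i^N\|\ge\frac{\frac12\Lambda_N^{2p/3}-1}N\ge\Lambda_N^{p/2}.
\end{equation}
An \emph{amplifier of type $N$ and scale $B>0$} is a block of variables $w$ carrying the function $B^2F_N(w/B)$.

\paragraph{Clocks.}
A \emph{label} is a tuple $\iota=(l,M,q,d,N)$ of positive integers with $q\ge10$ and $N\ge3W$. A \emph{clock with label $\iota$} is a block $y\in\R^{M+1}$ carrying the function
\[
\frac\lambda2\sum_m\xi_my_m^2,\qquad\text{where}\qquad\lambda=\max\Big\{\mu,\frac\nu{2l}\Big\}.
\]
Note that $\mu\le\lambda\le\nu/2\le L/4$.

\paragraph{Gates.}
Fix a smooth $\chi:\R\to[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Fix a smooth, compactly supported $\psi$ with $\psi(t)=t$ on $[-1,1]$. A \emph{gate} from a parent block $v$ to a child block $v'$ is a term
\[
-\varepsilon\rho^2\,\chi\Big(\frac{\inner ev}\rho-b\Big)\,\psi\Big(\frac{\inner{e'}{v'}}\rho\Big),
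\]
with \emph{strength} $\varepsilon>0$, \emph{width} $\rho>0$, \emph{level} $b\ge1$ and unit vectors $e,e'$. Its Hessian has norm at most $C_0\varepsilon$, for an absolute constant $C_0\ge1$.

The gate is \emph{closed} if $|\inner ev/\rho-b|\ge\frac12$, and then its gradient vanishes. It is always closed at $v=0$. It is \emph{open} if $|\inner ev/\rho-b|\le\frac14$, and then its gradient with respect to the parent vanishes.

\paragraph{Assembly.}
Set $\varepsilon_0=1/(2C_0)$ and $\varepsilon_\iota=\varepsilon_0\lambda e^{-M}(lqdN)^{-2}$. We generate a countable forest by two rules.
\begin{enumerate}
\item An amplifier of type $N$ and scale $B$ has one clock child for each label $\iota$. The gate to it has strength $\varepsilon_\iota$, and
\[
\rho=B\Delta_N,\qquad b=\frac{\|w^N_{j_N}\|}{\Delta_N},\qquad e=\frac{w^N_{j_N}}{\|w^N_{j_N}\|},\qquad e'=\frac{(1,\dots,1)}{\sqrt{M+1}}.
\]
We call $\rho$ the \emph{output} of the amplifier and the \emph{input} of the clock.
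\item A clock with label $\iota=(l,M,q,d,N)$ and input $\rho$ has a single child. Let $\omega$ be given by Lemma \ref{extra} with $\zeta_0=-1$, and set
\[
\eta=\frac{\varepsilon_\iota\rho}{\sqrt{M+1}},\qquad\rho'=\frac{\eta\lambda}{\|\omega\|}.
\]
The child is an amplifier of type $N$ and scale $B=a_{d-1,d-1}\varepsilon_0\lambda\rho'$. The gate to it has strength $\varepsilon_0\lambda$, width $\rho'$, level $q/10$, and vectors $e=\omega/\|\omega\|$, $e'=w_0^N$.
\end{enumerate}
The roots of the forest, and their initial positions, are:
\begin{itemize}
\item for each label, a clock with input $1$, starting at $\eta(1,\dots,1)$;
\item for each $N\ge3W$, an amplifier of type $N$ and scale $1/N$, starting at $w_0^N/N$;
\item an isolated block carrying $f_0$, starting as in Corollary \ref{quadratic}.
\end{itemize}
All other blocks start at $0$. This defines a point $z$ in the Hilbert sum of the blocks, with $0<\|z\|\le2$. Let $f$ be the sum of all block functions and gates. Neither $f$ nor $z$ depends on the schedule or the horizon.

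\begin{lemma}
The function $f$ belongs to $\F_{\mu,L}$ and is minimized at $0$.
\end{lemma}

\begin{proof}
We have $\sum_\iota\varepsilon_\iota\le\varepsilon_0\nu/2$. So the strengths of the gates that touch a block add up to at most $\varepsilon_0\nu$ for an amplifier, and $2\varepsilon_0\lambda$ for a clock. Every term vanishes at the origin together with its gradient. The Hessian bounds and the Cauchy--Schwarz inequality then show that the series for $f$ converges absolutely, and that its termwise derivative is a bounded linear form.

Now add the first-order Taylor remainders of all the terms. The gates change the curvature bounds $[\nu,L-\nu]$ of an amplifier by at most $\nu/2$. They change the bounds $[2\lambda,3\lambda]$ of a clock by at most $\lambda$. All the resulting intervals lie in $[\mu,L]$, which gives differentiability and \eqref{class}. Finally, $\nabla f(0)=0$.
\end{proof}

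\subsection{Transfer of a displacement between long runs}

Fix a schedule and a horizon $K$. A block at the origin has zero gradient unless its incoming gate acts on it. Therefore, if the incoming gate of a block is closed at all times before $k$, the block is at the origin up to time $k$.

All the outgoing gates of an amplifier share the same factor $\chi$. We say that the amplifier \emph{fires at time $j$} if these gates are closed before time $j$ and open at time $j$. We will need no information about its later motion.

\begin{lemma}\label{transfer}
Suppose that an amplifier with output $\rho$ fires at a time $j<K$, or else that $j=-1$ and $\rho=1$. For $\max\{j,0\}<T\le K$, let $N_i$ be the lengths of the runs that meet $\{j,\dots,T-1\}$, and set
\[
l=\sum_iN_i^2,\qquad D_T=\log(lW)+\sum_i\varphi(\mu N_i^2).
\]
\begin{enumerate}
\item[(i)] Let $\{t+1,\dots,t+N\}$ be a run with $t>j$ and $N\ge3W$, and let $T=t+N+1$. Then some amplifier of type $N$ and scale at least $\rho e^{-CD_T}$ fires at time $t+1+j_N$.
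\item[(ii)] We have $\|x_K\|\ge\rho e^{-CD_K}$.
\end{enumerate}
The constant $C$ does not depend on $p$.
\end{lemma}

\begin{proof}
In case (ii), put $T=K$. If $j\ge0$, let $u_k$ be the value at time $k$ of the factor $\chi$ in the outgoing gates of the amplifier. These numbers define a signal born at time $j$, common to all its children. If $j=-1$, take the signal born at time $-1$, and use the root clocks in place of the children.

We now select one of these clocks. The number $l$ determines $\lambda$. Set
\[
M=\big\lceil\log\big(Q_T(200\lambda)/\lambda\big)\big\rceil,\qquad Y_k=\frac{Q_k(\lambda)}\lambda,\qquad\tilde Y_k=\frac1\lambda\sum_m\omega_mP_k(\lambda\xi_m).
\]
By Lemmas \ref{response} and \ref{extra}, we have $|\tilde Y_k-Y_k|\le\frac1{10}$ for all $k\le T$. Moreover, $Y_k=0$ for $k\le j$, while $Y_k\ge1$ and $Y_{k+1}\ge Y_k+1$ for $k>j$.

In case (i), let $q=\lceil10Y_t\rceil$, and let $d$ be the length of the run that ends at $t$. Then
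\begin{equation}\label{reading}
|\tilde Y_t-q/10|\le\tfrac15,\qquad|\tilde Y_k-q/10|\ge\tfrac45\quad\text{for all other }k\le T.
\end{equation}
In case (ii), let $q=\lceil10Y_K\rceil+10$, $d=1$ and $N=3W$. The second inequality in \eqref{reading} then holds for all $k\le T$. In both cases, we select the clock with label $(l,M,q,d,N)$.

We claim that its position at each time $k\le T$ is $\eta\big(P_k(\lambda\xi_m)\big)_m$. This is true at time $0$. Suppose it is true up to time $k$. At each time $i\le k$, the norm of the clock is at most $\varepsilon_\iota\rho e^M\le\rho$. Hence its incoming gate, if there is one, contributes $-\eta u_i(1,\dots,1)$ to its gradient. The argument of $\chi$ in its outgoing gate is $\tilde Y_i-q/10$. That gate is therefore either open or closed, and contributes nothing. Comparing \eqref{restarted} with \eqref{signal} proves the claim at time $k+1$.

In case (i), it follows that the gate to the child amplifier is open at time $t$, and closed at all other times up to $T$. The child is at the origin up to time $t$, when its gradient is $-\varepsilon_0\lambda\rho'w_0^N$. Since $\bar a_{t,t}=a_{d-1,d-1}$, it is at $Bw_0^N$ at time $t+1$, which is a restart time. By \eqref{gain}, its outgoing gates are closed at $Bw_i^N$ for $i<j_N$, and open at $Bw_{j_N}^N$. It therefore follows the trajectory $(Bw_i^N)$ and fires at time $t+1+j_N$. Its scale is at least $\varepsilon_0\lambda\rho'$.

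In case (ii), the norm of the clock at time $K$ is at least $\rho'\tilde Y_K\ge0.9\rho'\ge\varepsilon_0\lambda\rho'$.

It remains to bound this quantity. Since $q\le21e^M$, $1/\lambda\le e^M$, $d\le l$ and $N\le3lW$, we have
\[
\varepsilon_0\lambda\rho'=\frac{\varepsilon_0^2\lambda^3e^{-M}\rho}{(lqdN)^2\sqrt{M+1}\,\|\omega\|}\ge\rho\,e^{-CM}(lW)^{-C}.
\]
By the definition of $\lambda$, we have $1/\lambda\le2lW^2$ and $\sum\varphi(\lambda N_i^2)\le1+\sum\varphi(\mu N_i^2)$. Lemma \ref{response}(iii) then gives $M\le CD_T$.
\end{proof}

\subsection{The lower bound on the distance}

\begin{proof}[Proof of Proposition \ref{quant}]
Fix a schedule and $K\ge1$. Given $n\ge3W$, call a run \emph{long} if its length is at least $n$, and \emph{short} otherwise. Let $m_n$ be the number of long runs, and let $\Sigma_n$ be the sum of the squared lengths of the short ones. We first show that, for suitable $p$ and $C_1$,
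\begin{equation}\label{balance}
\log\|x_K\|\ge m_n-C_1Kn^{-4}-C_1\mu\Sigma_n\qquad\text{whenever }m_n\ge1.
\end{equation}

Let the first long run have length $N$. If it begins at time $0$, the root amplifier of type $N$ fires during it, and has scale $1/N\ge1/\Lambda_N$. Otherwise, we apply Lemma \ref{transfer}(i) with $j=-1$. Because $j_N\le N-2$, the firing occurs strictly before the last time of the run. We can therefore apply Lemma \ref{transfer}(i) to each later long run in turn, and finally Lemma \ref{transfer}(ii).

Each application involves one or two long runs. Let $H$ be the sum of $\log\Lambda_N$ over their lengths $N$, so that $H\ge\log n\ge\log W\ge1$. It also involves short runs, whose lengths have sum $P$ and sum of squares $S\le nP$. By \eqref{Lambda}, we have $l\le e^{2H}(2+P)$. Also,
\[
\log(2+P)\le4\log n+(2+P)n^{-4}\le5H+Pn^{-4}.
\]
Using \eqref{Lambda} again, we get $D_T\le9H+Pn^{-4}+\mu S$.

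A short run is involved in at most one application, and a long run in at most two. By \eqref{gain}, the output of an amplifier of type $N$ is at least $\Lambda_N^{p/2}$ times its scale. Altogether,
\[
\log\|x_K\|\ge\Big(\frac p2-C_1\Big)\sum_{\text{long runs}}\log\Lambda_N-C_1Kn^{-4}-C_1\mu\Sigma_n,
\]
where $C_1$ depends only on $A$. Taking $p=\max\{12,2C_1+2\}$ gives \eqref{balance}.

Now let $n$ be the smallest number of the form $3W2^i$, $i\ge0$, such that $m_n\ge C_1Kn^{-4}$. If there is none, put $n=\infty$, so that all runs are short. Grouping the runs by their lengths, we obtain
\[
\Sigma_n\le3WK+\sum_{n'=3W2^i<n}(2n')^2m_{n'}\le3WK+4C_1K\sum_{i\ge0}(3W2^i)^{-2}\le CWK.
\]
If $n<\infty$, we use \eqref{balance}. If $n=\infty$, we apply \eqref{quadbound} to the isolated block. In both cases, $\|x_K\|\ge ce^{-CW\mu K}$.
\end{proof}

The labels and depths used in this proof are bounded in terms of $K$, $W$ and $A$. For a prescribed horizon, finitely many coordinates therefore suffice. Since only finitely many schedules are then relevant, the function can also be made $\mathcal C^\infty$ by mollification.

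\section{The Algorithm with Three Coefficients}\label{sec:three}

We now prove Theorem \ref{three}. We rescale $f$ so that $s=1$. All constants in this section are absolute.

\subsection{Instability below the threshold}

In this subsection, $r<\frac12$ and $L\le4$. The spirals below are expanding versions of the cycles of \cite{GTD}. Such spirals, and the use of an extra coordinate to reach them from rest, appear in \cite{PT1,PT2}. We give a direct construction because we need uniform estimates.

\begin{lemma}\label{spiral}
There is $\sigma\in[c\delta^2L,L/100]$ with the following property. For each $\theta\in[1-\sigma,1]$, there exist $\zeta,G\in\mathbb C$, with $|\zeta|=e^\sigma$ and $|G|\le1$, and $F\in\F_{\sigma,L/2+\sigma}$ on $\mathbb C\simeq\R^2$, such that
\begin{equation}\label{char}
\zeta-1=\theta(1-rG)(1-\zeta^{-1})-G,
\end{equation}
and $\nabla F(t\zeta^k)=Gt\zeta^k$ for all $t\ge0$ and $k\in\mathbb Z$.
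\end{lemma}

\begin{proof}
Let $\varepsilon>0$ be a small absolute constant. Choose $\phi=2\pi/J$, with $J$ an integer, so that $\varepsilon\delta L/4\le\phi^2\le\varepsilon\delta L$. Put $\sigma=\varepsilon\delta\phi^2$ and $\zeta=e^{\sigma+i\phi}$. Solving \eqref{char}, we find
\[
G=\frac{2-\zeta-\zeta^{-1}-(1-\theta)(1-\zeta^{-1})}{1+r\theta(1-\zeta^{-1})}=\frac{2-2\cos\phi}{1+r\theta(1-e^{-i\phi})}\big(1+O(\sigma/\phi)\big).
\]
Thus $|G|$ has order $\phi^2$, and $|\arg G|\le r\phi+O(\varepsilon\delta\phi)$. Define
\[
Z=\frac1{G-\sigma}-\frac2L=\frac1G\cdot\frac{1-2(G-\sigma)/L}{1-\sigma/G}.
\]
Both $\sigma/G$ and $2(G-\sigma)/L$ have modulus $O(\varepsilon\delta)$ and argument $O(\phi)$. Hence, for small $\varepsilon$,
\[
|\arg Z|\le r\phi+O(\varepsilon\delta\phi)<\phi/2.
\]
Consider the convex function
\[
\Phi(w)=\frac1{2\operatorname{Re}Z}\Big(\max_k\inner{e^{ik\phi}}w\Big)^2 .
\]
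At $w=tZe^{ik\phi}$ with $t>0$, the maximum is attained only in the direction $e^{ik\phi}$, so $\nabla\Phi(w)=te^{ik\phi}$. The Moreau envelope $\tilde\Phi(w)=\min_v\{\Phi(v)+\frac L4|w-v|^2\}$ belongs to $\F_{0,L/2}$ and is minimized at $0$. Its gradient is $te^{ik\phi}$ at the point $t(Z+2/L)e^{ik\phi}=te^{ik\phi}/(G-\sigma)$. At each such point $w$, the function $\tilde\Phi+\frac\sigma2|\cdot|^2$ has gradient $Gw$. Composing it with a rotation gives $F$.
\end{proof}

\begin{lemma}\label{rest}
There is $c_1>0$ such that the following holds. Let $\theta\in[1-\sigma,1]$ and $k_1\ge0$, and suppose that $|\theta_k-\theta|\le c_1\sigma^2$ for all $k>k_1$. Then there is an integer $W_0\le C\big(k_1+\sigma^{-1}\log(1/\sigma)\big)$ such that $2W_0^{-2}\le L$ and
\[
\Gamma_N(W_0^{-2},L-W_0^{-2})\ge e^{\sigma N/2}\qquad\text{for all }N\ge W_0.
\]
\end{lemma}

\begin{proof}
We will use the following correction twice. Let $\|X_k\|\to\infty$, and let $d_k>0$ be the distance from $X_k$ to the set formed by the origin and the other points. Given vectors $e_k$, the function
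\begin{equation}\label{bump}
X\mapsto\sum_k\chi\big(\|X-X_k\|/d_k\big)\inner{e_k}{X-X_k}
\end{equation}
is smooth, vanishes near $0$, and has gradient $e_k$ at $X_k$. Its terms vanish outside disjoint open balls, so its Hessian is bounded by $C\sup_k\|e_k\|/d_k$.

Let $C_2$ be a large constant, and set
\[
k_2=2k_1+\lceil C_2\sigma^{-1}\log(1/\sigma)\rceil,\qquad\lambda=\frac1{8k_2^2},\qquad B=\frac{2\lambda}\sigma e^{-\sigma(k_2-k_1)}.
\]
Then $e^{-\sigma k_2}\le\lambda\le\sigma/4$. Moreover, $B/\lambda^2\le16k_2^2\sigma^{-1}e^{-\sigma k_2/2}$, which tends to $0$ as $C_2$ grows, uniformly in $\sigma$ and $k_1$.

Prescribe $w_k=0$ for $k\le k_1$, and $w_k=B\zeta^{k-k_1}$ for $k>k_1$. The recursion \eqref{IGA} determines the gradients $g_k$ that produce this sequence. The errors $e_k=g_k-Gw_k$ vanish for $k<k_1$, and are $O(B)$ for $k=k_1$ and $k=k_1+1$. For larger $k$, \eqref{char} gives
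\[
(1+r\theta_k)e_k=r\theta_ke_{k-1}+(\theta_k-\theta)(1-rG)(w_k-w_{k-1}).
\]
Since $r\theta_k/(1+r\theta_k)\le\frac13$, we can write $e_k=e_k'+e_k''$, with $|e_k'|\le Cc_1\sigma^2|w_k|$ and $|e''_k|\le CB$.

First apply \eqref{bump} to the points $(w_k)_{k>k_1}$ and the vectors $e_k'$. Here $d_k\ge\sigma|w_k|/2$. If $c_1$ is small, adding this correction to $F$ gives $F_1\in\F_{\sigma/2,L/2+2\sigma}$, with $\nabla F_1(w_k)=g_k-e_k''$ for all $k$.

Next, let $(y_k)$ be the iterates on the scalar function $\lambda y^2$, from $y_0=1$. By \eqref{rowsum}, as long as they stay in $[\frac12,1]$, we have $\lambda\le y_k-y_{k+1}\le2\lambda(k+1)$. So they stay there up to time $k_2$. The points $X_k=(y_k,w_k)$ then satisfy $d_k\ge\lambda$. Indeed, the first coordinate separates those with $k\le k_2$ from each other and from the origin. The second coordinate handles all other cases, because $\sigma|w_{k_2}|/2=\lambda$.

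For large $C_2$, the correction \eqref{bump} with these points and the vectors $(0,e_k'')$ has Hessian at most $CB/\lambda\le\lambda$. Adding it to $\lambda y^2+F_1(w)$ gives a function in $\F_{\lambda,L-\lambda}$, minimized at $0$, on which the method generates $(X_k)$. We have $\|X_0\|=1$, and
\[
\|X_N\|\ge\lambda e^{\sigma(N-k_2)}\ge e^{\sigma N/2}\qquad\text{for }N\ge4k_2 .
\]
Take $W_0=4k_2$.
\end{proof}

\subsection{Lower bounds for all schedules}

\begin{proof}[Proof of Theorem \ref{three}(i) and (ii)]
For (i), apply Lemma \ref{rest} with $\theta=1$, with $k_1$ large, and with $\min\{L/2,4\}$ in place of $L$. This verifies the hypothesis of Theorem \ref{main}.

For (ii), suppose first that $L>4$. Take $f(x)=Lx^2/2$ and $z=1$. The numbers $y_k=(-1)^kx_k$ satisfy
\[
y_{k+1}=(L-1-b_k)y_k-b_ky_{k-1},
\]
where $b_k=0$ at restart times, and $b_k=\theta(1-rL)\le1$ otherwise. By induction, $y_{k+1}\ge y_k\ge1$, so there is no progress at all.

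Now let $L\le4$. We must obtain an exponent at most $C\min\{\kappa^{-1/2},\log\kappa/(\delta^2\kappa)\}$. Inequality \eqref{quadbound} gives the exponent $C\sqrt{L/\kappa}\le2C\kappa^{-1/2}$, which settles the case $\delta=0$. It also suffices if $0<\delta L<1/\kappa$, since then $\sqrt{L/\kappa}\le1/(\delta^2\kappa)$.

Assume finally that $\delta L\ge1/\kappa$, so that $\log(1/\sigma)\le C\log\kappa$. If $\theta<1-\sigma$, then \eqref{rowsum} gives $\sum_ia_{k,i}\le1/\sigma$, and hence $Q_K(t)\le e^{tK/\sigma}$ for the signal born at time $-1$. Corollary \ref{quadratic} yields the exponent $C\mu/\sigma\le C/(\delta^2\kappa)$. If $\theta\ge1-\sigma$, Lemma \ref{rest} with $k_1=0$ shows that \eqref{hyp} holds for $W=\lceil C\sigma^{-1}\log(1/\sigma)\rceil$, with $C$ large. Proposition \ref{quant} yields the exponent
\[
CW\mu\le\frac{C\log(1/\sigma)}{\delta^2\kappa}\le\frac{C\log\kappa}{\delta^2\kappa}.
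\]
In either case, we choose between this function and that of \eqref{quadbound} the one with the smaller exponent.
\end{proof}

The last display shows that the logarithm is absent when $\delta$ and $sL$ are bounded away from zero. We do not know whether it can be removed in general.

\subsection{Function value decrease without restarts}

\begin{proof}[Proof of Theorem \ref{three}(iii)]
After rescaling, $L=\frac18$. Put $\eta=1-\theta\le\frac14$ and $b=r\theta$, and write
\[
f_k=f(x_k)-f^*,\quad g_k=\nabla f(x_k),\quad v_k=x_k-x_{k-1},\quad d_k=g_k-g_{k-1},\quad p_k=v_{k+1}+\tfrac12g_k.
\]
With $b_1=1-\eta/2\ge\frac78$ and $b_2=b/2+\frac14\le\frac34$, the recursion gives, for $k\ge1$,
\[
p_k-p_{k-1}=-\eta v_k-bd_k-\tfrac12(g_k+g_{k-1}),\qquad\tfrac12(p_k+p_{k-1})=b_1v_k-b_2d_k.
\]
Define $E_k=b_1f_k+\frac12\|p_k\|^2-\frac{b_2}2\|g_k\|^2$. Since $\|g_k\|^2\le f_k/4$, this energy lies between two positive constant multiples of $f_k+\|v_{k+1}\|^2$, and $E_0\le Cf_0$.

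By \eqref{interp}, we have $f_k-f_{k-1}\le\inner{g_k}{v_k}-4\|d_k\|^2$. We combine this with the inner product of the two identities above, and use $\inner{v_k}{d_k}\ge0$:
\begin{align*}
E_k-E_{k-1}&\le-\eta b_1\|v_k\|^2+\big(b_1(\tfrac12-b)+\eta b_2\big)\inner{v_k}{d_k}-(4b_1-bb_2)\|d_k\|^2\\
&\le b_1\big(-\eta\|v_k\|^2+(\delta+2\eta)\inner{v_k}{d_k}-3\|d_k\|^2\big)\le-\tfrac\eta2\|v_k\|^2.
\end{align*}
The last step uses $(\delta+2\eta)^2\le4\eta$. Thus $(E_k)$ is nonincreasing, and $\sum_{k>j}\|v_k\|^2\le2E_j/\eta$ for every $j\ge0$.

Fix $j$, and let $x^*$ be the minimizer closest to $x_j$. Set
\[
q_k=v_{k+1}+bg_k,\qquad V_k=\inner{q_k}{x_k-x^*}+\tfrac\eta2\|x_k-x^*\|^2.
\]
Since $q_k-q_{k-1}=-\eta v_k-g_k$, convexity gives
\[
V_k-V_{k-1}\le-\inner{g_k}{x_k-x^*}+\inner{q_{k-1}}{v_k}\le-f_k+\|v_k\|^2+b(f_k-f_{k-1}).
\]
For $k\ge j$, we have $-V_k\le\|q_k\|^2/(2\eta)\le CE_j/\eta$. By \eqref{QG}, we also have $V_j\le C(1/\eta+\eta\kappa)E_j$. Summing over $k>j$, we conclude that
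\[
\sum_{k\ge j}E_k\le C(1/\eta+\eta\kappa)E_j\le C(\sqrt\kappa+\delta^2\kappa)E_j.
\]
Being nonincreasing, the energy is therefore halved every $\lceil2C(\sqrt\kappa+\delta^2\kappa)\rceil$ steps.
\end{proof}

\end{document}
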